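\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\play}{\operatorname{play}}

\begin{document}
\title{Adverse control problems with observations:\\ a conditional max--min principle and Brownian multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adverse control problems in which the first player observes one of two adverse controls and reacts to it causally. The model contains open loop minimax problems, zero-sum differential games, and measurement feedback with penalized or integrally bounded noise. Assume a fixed horizon, compact control sets, Lipschitz data and a free endpoint. We prove that every optimal strategy, and every minimizing sequence, admits a probability measure on its worst limit plays under which the play solves, at almost every time, a max--min problem for a conditional expectation of the hyperrelaxed Hamiltonian. No convexity, uniqueness of the worst case or regularity of the strategy is needed. For linear dynamics and a convex cost the conditions are also sufficient. The randomness cannot be avoided: in a family of deterministic problems, the observed control of every such multiplier is a Brownian motion with drift. We deduce that the minimax value of every adaptive drift control problem for a Brownian motion on a torus (with Lipschitz data, a compact convex action set and finitely many parameter values) is a derivative of the value of a finite dimensional deterministic problem.
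\end{abstract}

\section{Introduction}

Two players act on the system
\[
x(t)=b+\int_0^t f(s,x(s),u(s),w(s),v(s))\,ds .
\]
The first player chooses $u$ and wants $g(x(T))$ to be small. The second player chooses the initial state $b$ and the controls $w$ and $v$. The first player observes $w$ as it is played and never sees $b$ or $v$, so that a strategy is a causal map $u=\alpha[w]$. The second player knows $\alpha$ in advance.

When there is nothing to observe, this is the minimax form of Warga's adverse control problem. When nothing is hidden, it is a zero-sum differential game. Between the two lies robust control with measurement feedback, where $w$ is the reading of a sensor.

The first case has a well developed theory of necessary conditions. Warga \cite{W72} introduced hyperrelaxed controls and proved, for smooth data, a maximum principle whose multiplier is a measure on the worst responses of the second player. He treated Lipschitz data in \cite{W91}. Vinter \cite{V} obtained a nonsmooth principle for an adversary who picks a parameter in a compact metric space. Palladino \cite{P}, whose paper is our starting point, used mollification and relaxed derivatives in order to retain Warga's pointwise condition for Lipschitz data. In these works the first player uses an open loop control.

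Much less is available once feedback is allowed. The adjoint equations of Isaacs \cite{I} and Berkovitz \cite{Be} presuppose complete observation and a piecewise smooth synthesis. Under partial observation, dynamic programming leads to an infinite dimensional equation \cite{JB}. The certainty equivalence principle \cite{BB} requires a unique worst case; conditions under which this can be weakened are studied in \cite{DBB}. For completely observed linear games with convex cost, Krasovskii's stochastic program synthesis \cite{KK} expresses the value through conditional expectations of a random dual vector. It is the closest antecedent we know of the multipliers used below.

We prove a maximum principle for the whole model, assuming compact control sets, Lipschitz data, a fixed horizon and a free endpoint. Theorem \ref{thm:main} attaches to any optimal strategy, or minimizing sequence, a filtration $(\G_t)$ and a random worst case trajectory $x$, with an ordinary costate $p$. If
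\[
H(t,u,w)=\E\Big[\max_v\ p(t)\cdot f(t,x(t),u,w,v)\ \Big|\ \G_t\Big],
\]
then the pairs $(u,w)$ played at time $t$ satisfy
\begin{equation}\label{eq:intro}
H(t,u,w)=\min_{u'}H(t,u',w)=\max_{w'}\min_{u'}H(t,u',w').
\end{equation}
The first equality has the form of the maximum principle of partially observed stochastic control \cite{Ben}, although the problem contains no noise. The second one is the corresponding condition on the observation.

Two further results show that this is the right kind of multiplier. For linear dynamics and a convex cost, the conditions characterize optimal strategies and give a dual formula for the value (Theorem \ref{thm:convex}). In the examples of Theorem \ref{thm:example}, every multiplier makes $w$ a Brownian motion with drift, so that no finite or countable family of extremals is enough. The same theorem shows that adaptive drift control of a Brownian motion on a torus, with Lipschitz data, a compact convex action set and finitely many parameter values, is the first variation of a deterministic adverse control problem.

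The main obstacle is that a strategy is an arbitrary causal map. A needle variation of $w$ may change $\alpha[w]$ completely, so there is no variational equation from which to read the second equality in (\ref{eq:intro}). We never differentiate $\alpha$. We approximate the worst hidden response by a smooth function of finitely many integrals of $(u,w)$, and obtain a completely observed game with state independent dynamics. To this game we apply vanishing viscosity and follow the stochastic characteristics, as in the adjoint method of Evans \cite{E} and of Cagnetti, Gomes and Tran \cite{CGT}. A penalty that leaves the value unchanged forces these characteristics onto the plays of the given strategy.

Sections \ref{sec:not}--\ref{sec:hyper} contain the notation, the problem, the assumptions and the relaxation. Sections \ref{sec:filt}--\ref{sec:pert} contain four approximation and compactness lemmas. The necessary and the sufficient conditions are proved in section \ref{sec:main}, and the link with stochastic control in section \ref{sec:ex}.

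\section{Preliminaries and Notations}\label{sec:not}

We set $I=[0,T]$. Costates are row vectors. For a closed set $B\subset\R^n$, $N_B(x)$ is the limiting normal cone. It consists of the limits of vectors $p_k$ such that, for some points $x_k\to x$ of $B$, $p_k\cdot(y-x_k)\le o(|y-x_k|)$ for $y\in B$.

Let $K$ be a compact metric space and $\mathcal P(K)$ the set of its probability measures. A relaxed control is a measurable map $t\mapsto\rho_t\in\mathcal P(K)$, which we identify with the measure $\rho=\rho_t\,dt$ on $I\times K$. The set $\mathcal R(K)$ of relaxed controls is weakly-* compact, ordinary controls are dense in it, and $\int\varphi\,d\rho$ is jointly continuous in $(\varphi,\rho)\in L^1(I;C(K))\times\mathcal R(K)$; see \cite[Chapter IV]{W72}. We use the metric
\[
\dd(\rho,\rho')=\sum_{l\ge1}2^{-l}\Big|\int\psi_l\,d(\rho-\rho')\Big|,
\]
where $(\psi_l)$ is dense in the unit ball of $C(I\times K)$. It is bounded by the total variation of $\rho-\rho'$.

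A random element $\rho$ of $\mathcal R(K)$ is \emph{adapted} to a filtration $(\G_t)$ if its restriction to $[0,t]\times K$ is $\G_t$-measurable for every $t$. Differentiating from the left, we can then choose $\rho_t$ progressively measurable. If $e$ is a random element of a compact metric space, passing to the usual augmentation of $(\G_t)$ changes the conditional law of $e$ at countably many times only, and gives it a right continuous version. Under time integrals we always use this version, so conditional expectations are jointly measurable.

\section{Original Problem Statement}

Let $U,W,V$ be compact metric spaces, and let $\mathcal U,\mathcal W,\mathcal V$ be the sets of measurable functions from $I$ into them. A \emph{strategy} is a map $\alpha:\mathcal W\to\mathcal U$ such that, for every $t$, $w=w'$ a.e. on $[0,t]$ implies $\alpha[w]=\alpha[w']$ a.e. on $[0,t]$. No continuity or measurability of $\alpha$ is required. The problem is
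\[
(OP)\ \left\{\begin{array}{l}
\text{Minimize } J(\alpha):=\sup\{g(x(T)):\ b\in B,\ w\in\mathcal W,\ v\in\mathcal V\}\\
\text{over strategies }\alpha,\text{ where}\\
\dot x(t)=f(t,x(t),\alpha[w](t),w(t),v(t))\quad\text{a.e. }t\in I,\qquad x(0)=b .
\end{array}\right.
\]
Its value is $m=\inf J$. We write $A=U\times W$ and $a=(u,w)$.

Measurement feedback takes this form by a change of variable that is standard in $H^\infty$ theory \cite{BB,JB}. Let a plant $\dot z=F(t,z,u,v)$ be observed through $w=h(z)+n$, where the noise $n$ is such that the reading lies in $W$. We let the second player choose $w$ instead of $n$, and we add a state with $\dot z_0=|w-h(z)|^2$, $z_0(0)=0$. A cost $G$ with penalized noise corresponds to $g=G(z)-z_0$. If instead the noise is subject to $\int|n|^2dt<1$ and the resulting minimax value $m_0$ is finite, we take $g=\min\{G(z)-m_0,1-z_0\}$. Then $m=0$, and minimizing sequences of the constrained problem are minimizing for $(OP)$.

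\section{Assumptions}

The set $B\subset\R^n$ is nonempty and compact. The functions $f:I\times\R^n\times A\times V\to\R^n$ and $g:\R^n\to\R$ satisfy, for some constant $L$:
\begin{itemize}
\item[$H1)$] $f$ is measurable in $t$ and continuous in $(x,a,v)$;
\item[$H2)$] $|f|\le L$, and $f(t,\cdot,a,v)$ is $L$-Lipschitz;
\item[$H3)$] $g$ is $L$-Lipschitz.
\end{itemize}
Only the data near the reachable set matter. By a cut-off, it is therefore enough that the trajectories stay in a bounded set and that $H2)$, $H3)$ hold on bounded sets. We use this in Theorems \ref{thm:convex} and \ref{thm:example}.

\section{Relaxed and Hyperrelaxed Plays}\label{sec:hyper}

A \emph{play} is an element $\rho\in\mathcal R(A)$. It records what the first player does and sees. Following \cite{W72}, a \emph{hyperrelaxed response} is a Borel map $\pi:I\times A\to\mathcal P(V)$. The measures $\rho\otimes\pi$ are exactly the elements of $\mathcal R(A\times V)$ with marginal $\rho$. For $\mu\in\mathcal R(A\times V)$, the solution $x[b,\mu]$ of $\dot x=\int f(t,x,a,v)\,d\mu_t$, $x(0)=b$, depends continuously on $(b,\mu)$ \cite[Chapter VI]{W72}. We set
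\[
\Phi(\rho)=\max_{b\in B,\ \pi}\ g\big(x[b,\rho\otimes\pi](T)\big).
\]

\begin{lem}\label{lem:Phi}
$\Phi$ is continuous, and $J(\alpha)=\sup_{w}\Phi(\alpha[w],w)$.
\end{lem}
\begin{proof}
The maximum is attained, and $\Phi$ is upper semicontinuous, by compactness of $B\times\mathcal R(A\times V)$. Given $\rho$ and $\pi$, move the mass of $\pi$ to a finite net of $V$, and approximate the resulting weights in $L^1(\rho)$ by continuous functions with values in the simplex. This changes $\rho\otimes\pi$ as little as we wish. For a response $\pi'$ of the new form, $\rho'\mapsto\rho'\otimes\pi'$ is continuous. Hence $\Phi$ is a supremum of continuous functions, and is lower semicontinuous. Against an ordinary play a hyperrelaxed response acts as an element of $\mathcal R(V)$, so the formula for $J$ follows from the density of $\mathcal V$.
\end{proof}

From now on $(\alpha_k)$ is a fixed sequence of strategies with $J(\alpha_k)\to m$; an optimal strategy gives a constant sequence. Its set of \emph{limit plays} is the nonempty compact set
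\[
\mathcal L=\bigcap_{l}\ \overline{\{(\alpha_k[w],w):\ k\ge l,\ w\in\mathcal W\}}\subset\mathcal R(A).
\]
We denote by $\dd_{\mathcal L}$ the distance from $\mathcal L$.

\begin{lem}\label{lem:pen}
For every $\lambda\ge0$, $\ \inf_\alpha\sup_w(\Phi+\lambda\dd_{\mathcal L})(\alpha[w],w)=m$.
\end{lem}
\begin{proof}
The left side is at least $m$. By compactness, $\sup_w\dd_{\mathcal L}(\alpha_k[w],w)\to0$, so the strategies $\alpha_k$ give the opposite inequality.
\end{proof}

For $c\in C(A)$ we define $\val c=\max_w\min_u c(u,w)$, $\ \|c\|_\circ=\min_{r\in\R}\|c-r\|_\infty$, and
\[
\Gamma(c,u,w)=\big[c(u,w)-\min_{u'}c(u',w)\big]+\big[\val c-\min_{u'}c(u',w)\big].
\]
Both brackets are nonnegative, and (\ref{eq:intro}) says that $\Gamma(H(t,\cdot),u,w)=0$. The function $\Gamma$ is continuous, and
\begin{equation}\label{eq:Gamma}
|\Gamma(c,a)-\Gamma(c',a)|\le4\|c-c'\|_\circ,\qquad |c(a)-\val c|\le\Gamma(c,a).
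\end{equation}

\section{Limits of Filtrations}\label{sec:filt}

Conditional expectations are not preserved by convergence in law. The remedy is to carry the conditional laws along, as with the prediction process of Knight \cite{Kn} and Aldous's extended weak convergence.

Let $\mathcal X$ be a compact metric space and $c\in L^1(I;C(\mathcal X\times A))$. Denote by $[t]_l$ the largest multiple of $2^{-l}T$ not exceeding $t$. There are numbers $\varpi_l\to0$, depending only on $c$, such that
\begin{equation}\label{eq:dyadic}
\int_I\E\big\|\E[c(e,t,\cdot)|\G_t]-\E[c(e,t,\cdot)|\G_{[t]_l}]\big\|_\infty dt\le\varpi_l
\end{equation}
for every filtration and every random element $e$ of $\mathcal X$. Indeed, for a bounded real random variable $Y$, orthogonality of martingale increments gives
\[
\int_I\E\big|\E[Y|\G_t]-\E[Y|\G_{[t]_l}]\big|^2dt\le2^{-l}T\,\E Y^2 .
\]
This proves (\ref{eq:dyadic}) for finite sums of products of continuous functions of $t$, of $e$ and of $a$. Such sums are dense, and the left side of (\ref{eq:dyadic}) is $2$-Lipschitz in $c$.

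\begin{lem}\label{lem:filt}
For each $j$, let a probability space with a filtration $(\G^j_t)$ carry an adapted play $\rho^j$ and a random element $e^j$ of $\mathcal X$. Then there are a subsequence and a system $((\G_t),\rho,e)$ of the same kind such that $(\rho^j,e^j)\to(\rho,e)$ in law and
\[
\E\int\Xi\big(\E[c(e^j,t,\cdot)|\G^j_t],a\big)\,d\rho^j\ \longrightarrow\ \E\int\Xi\big(\E[c(e,t,\cdot)|\G_t],a\big)\,d\rho
\]
for every $c\in L^1(I;C(\mathcal X\times A))$ and every continuous $\Xi:C(A)\times A\to\R$ that is uniformly Lipschitz in its first argument.
\end{lem}
\begin{proof}
Let $\mathbb D$ be the set of dyadic multiples of $T$ in $I$, and let $\Pi^j_s$ be the conditional law of $e^j$ given $\G^j_s$. The variables $(\rho^j,e^j,(\Pi^j_s)_{s\in\mathbb D})$ take values in the compact metrizable space $\Omega=\mathcal R(A)\times\mathcal X\times\mathcal P(\mathcal X)^{\mathbb D}$. Let $\Prob$ be the limit of a subsequence of their laws, and let $(\rho,e,(\Pi_s))$ be the coordinates on $\Omega$. Let $\G_t$ be generated by $\rho|_{[0,t]}$ and by the $\Pi_s$ with $s\le t$.

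Take $s\in\mathbb D$, $y\in C(\mathcal X)$, and a continuous function $\Upsilon$ of $\rho|_{[0,s]}$ and of finitely many $\Pi_r$ with $r\le s$. The identity $\E[(y(e)-\int y\,d\Pi_s)\Upsilon]=0$ holds for each approximating law and passes to the limit. So $\Pi_s$ is the conditional law of $e$ given $\G_s$.

For fixed $l$, the function
\[
\int\Xi\Big(\int c(e',t,\cdot)\,\Pi_{[t]_l}(de'),\,a\Big)\,d\rho(t,a)
\]
is continuous on $\Omega$. Hence the stated convergence holds when we condition at time $[t]_l$ instead of $t$. By (\ref{eq:dyadic}), this replacement changes every term, and the limit, by at most $\mathrm{Lip}(\Xi)\varpi_l$. Let $l\to\infty$.
\end{proof}

\section{Relaxed Derivatives}

As in \cite{P}, let $f^j$ and $g^j$ be the convolutions in $x$ of $f$ and $g$ with a smooth probability density supported in the ball of radius $1/j$. They satisfy $H1)$--$H3)$, are smooth in $x$, and differ from $f$ and $g$ by at most $L/j$. By Gronwall's inequality, the corresponding functions $\Phi^j$ converge uniformly to $\Phi$. We define
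\[
\Lambda f(t,x,a,v)=\big\{\lim_k\partial_xf^{j_k}(t,x_k,a_k,v_k):\ j_k\to\infty,\ (x_k,a_k,v_k)\to(x,a,v)\big\},
\]
and $\Lambda g(x)$ in the same way. These sets are derivate containers of the kind used in \cite{W91}. The set $\Lambda g(x)$ lies in Clarke's generalized gradient. If a partial derivative of $f$ exists and is continuous in $(x,a,v)$, it is the corresponding column of every matrix in $\Lambda f$; the same holds for $g$.

Let $\mathbb M$ be the set of $n\times n$ matrices of norm at most $L$. We consider triples $e=(x,p,\mu)$, where $x,p:I\to\R^n$ are Lipschitz arcs and $\mu\in\mathcal R(A\times V\times\mathbb M)$. We write $\play(e)\in\mathcal R(A)$ for the marginal of $\mu$, and
\[
\mathfrak h(e,t,a)=\max_{v\in V}\ p(t)\cdot f(t,x(t),a,v).
\]
The triple is an \emph{extremal} if:
\begin{itemize}
\item[$E1)$] $\dot x(t)=\int f(t,x(t),a,v)\,d\mu_t$ and $-\dot p(t)=\int p(t)M\,d\mu_t$ for a.e. $t$;
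\item[$E2)$] $x(0)\in B$, $\ p(0)\in N_B(x(0))$ and $p(T)\in\Lambda g(x(T))$;
\item[$E3)$] for $\mu$-a.e. $(t,a,v,M)$,
\[
M\in\Lambda f(t,x(t),a,v),\qquad p(t)\cdot f(t,x(t),a,v)=\mathfrak h(e,t,a).
\]
\end{itemize}
The arcs of an extremal are bounded and Lipschitz, with constants that depend only on $L$, $T$ and $B$. Let $\mathcal E$ be the set of all triples obeying these bounds, with uniform convergence of the arcs and weak-* convergence of $\mu$. It is a compact metric space, and $\mathfrak h\in L^1(I;C(\mathcal E\times A))$.

We denote by $\mathfrak h^j$ the function $\mathfrak h$ built from $f^j$. Let $\mathcal E^j\subset\mathcal E$ consist of the triples that satisfy $E1)$--$E3)$ for $f^j$, $g^j$ and their ordinary derivatives, together with $g^j(x(T))=\Phi^j(\play(e))$.

\begin{lem}\label{lem:closure}
Each $\mathcal E^j$ is closed. If $e_k\in\mathcal E^{j_k}$, $j_k\to\infty$ and $e_k\to e$, then $e$ is an extremal and $g(x(T))=\Phi(\play(e))$.
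\end{lem}
\begin{proof}
We prove the second statement. Write $e_k=(x_k,p_k,\mu_k)$. Condition $E2)$ and the identity for $\Phi$ pass directly to the limit. So do $E1)$, in integral form, and the identity
\[
\int\big[\mathfrak h^{j_k}(e_k,t,a)-p_k(t)\cdot f^{j_k}(t,x_k(t),a,v)\big]d\mu_k=0,
\]
because the integrands converge uniformly. The limit integrand is nonnegative, which gives the second half of $E3)$. For the first half, put $y=(x,a,v)$ and
\[
\chi_l(t,y,M)=\inf_{j\ge l,\ y'}\big\{\mathrm{dist}(y,y')+|M-\partial_xf^j(t,y')|\big\}.
\]
This function is bounded and uniformly Lipschitz in $(y,M)$. It is measurable in $t$, since the infimum can be taken over a countable set. We have $\int\chi_l(t,x_k(t),a,v,M)\,d\mu_k=0$ when $j_k\ge l$, so the same holds for $(x,\mu)$. Finally, $\chi_l(t,y,M)=0$ for all $l$ means that $M\in\Lambda f(t,y)$.

The first statement has the same proof, with $j$ fixed and $|M-\partial_xf^j(t,y)|$ in place of $\chi_l$.
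\end{proof}

\section{Preliminary Results: The smooth case}

The next lemma replaces $\Phi$ by a smooth function of finitely many integrals of the play. Its gradient must reproduce $\mathfrak h$ at every $a\in A$, including the points that the play does not use, since (\ref{eq:intro}) compares all of them.

\begin{lem}\label{lem:smooth}
There are numbers $0<\varepsilon_j\to0$ and functions $r_j\to0$ in $L^1(I)$ with the following property. For each $j$ there exist a map $\phi:I\times A\to\R^{N}$, piecewise constant in $t$ and continuous in $a$, smooth periodic functions $F,\Theta$ on $\R^N$, a random vector $\zeta$, and a Borel map $(\rho,\zeta)\mapsto e^j(\rho,\zeta)\in\mathcal E^j$ such that, with $\xi(\rho)=\int\phi\,d\rho$,
\[
i)\quad|F(\xi(\rho))-\Phi(\rho)|+|\Theta(\xi(\rho))-\dd_{\mathcal L}(\rho)|+\dd\big(\play(e^j(\rho,\zeta)),\rho\big)\le\varepsilon_j,
\]
\[
ii)\quad\big\|\nabla F(\xi(\rho))\cdot\phi(t,\cdot)-\E\,\mathfrak h(e^j(\rho,\zeta),t,\cdot)\big\|_\circ\le r_j(t),
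\]
\[
iii)\quad\big\|\nabla\Theta(\xi(\rho))\cdot\phi(t,\cdot)\big\|_\circ\le1
\]
for every $\rho\in\mathcal R(A)$ and $t\in I$.
\end{lem}
\begin{proof}
\textbf{Step 1:} Divide $I$ into $j$ intervals $I_k$ of length $\tau=T/j$. Choose finitely many distinct points $a_i\in A$ and a continuous partition of unity $(\chi_i)$, with $\chi_i$ supported within distance $1/j$ of $a_i$. Put
\[
\phi_{ki}(t,a)=\tau^{-1}1_{I_k}(t)\chi_i(a).
\]
Then $\xi(\rho)$ lies in $\Sigma=\{\xi\ge0:\ \sum_i\xi_{ki}=1\text{ for all }k\}$. For $\xi\in\Sigma$, let $\rho^\xi$ be the play equal to $\sum_i\xi_{ki}\delta_{a_i}$ on $I_k$. The definition of $\dd$ and the uniform continuity of the $\psi_l$ give
\begin{equation}\label{eq:disc}
\dd(\rho^\xi,\rho^{\xi'})\le\tau|\xi-\xi'|_1,\qquad\lim_{j}\ \sup_\rho\dd(\rho^{\xi(\rho)},\rho)=0 .
\end{equation}

\textbf{Step 2:} Fix $\xi$ and a maximizer $(b,\pi)$ for $\Phi^j(\rho^\xi)$. Let $x$ be its trajectory, and let $p$ solve the adjoint equation with $p(T)=\nabla g^j(x(T))$. The gradient of the payoff with respect to $b$ is $p(0)$, so $p(0)\in N_B(b)$. The derivative of the payoff along $\pi+s(\pi'-\pi)$ at $s=0$ is
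\[
\int p\cdot f^j\,d(\rho^\xi\otimes\pi')-\int p\cdot f^j\,d(\rho^\xi\otimes\pi)\le0 .
\]
Taking for $\pi'$ a measurable selection of the maximizers of $p\cdot f^j$, we obtain the maximum condition in $E3)$. Thus some $e\in\mathcal E^j$ has $\play(e)=\rho^\xi$. By Lemma \ref{lem:closure} the pairs $(\xi,e)$ with this property form a compact set, so there is a Borel selection $e(\xi)$.

The function $\varphi(\xi)=\Phi^j(\rho^\xi)$ is a supremum, over $(b,\pi)$, of $C^1$ functions of $\xi$ with uniformly bounded gradients. It is therefore Lipschitz. Let $\xi$ be a point of the relative interior of $\Sigma$ at which $\varphi$ is differentiable. The member of the family that corresponds to $e(\xi)$ touches $\varphi$ from below at $\xi$. Its partial derivative with respect to $\xi_{ki}$ is
\[
\int_{I_k}\int p(t)\cdot f^j(t,x(t),a_i,v)\,\pi(t,a_i)(dv)\,dt=\int_{I_k}\mathfrak h^j(e(\xi),t,a_i)\,dt,
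\]
where we used $E3)$ and $\xi_{ki}>0$. Define
\[
(\mathcal T_jc)(e,t,a)=\sum_i\chi_i(a)\,\tau^{-1}\int_{I_k}c(e,s,a_i)\,ds\qquad(t\in I_k).
\]
Since $\phi(t,a)-\phi(t,a')$ is tangent to $\Sigma$, we obtain
\begin{equation}\label{eq:danskin}
d\varphi(\xi)\big[\phi(t,a)-\phi(t,a')\big]=\mathcal T_j\mathfrak h^j(e(\xi),t,a)-\mathcal T_j\mathfrak h^j(e(\xi),t,a').
\end{equation}

\textbf{Step 3:} Let $\zeta$ have a smooth density with compact support in the relative interior of $\Sigma$. With $\xi^\zeta=(1-\frac1j)\xi+\frac1j\zeta$, set
\[
F(\xi)=\E\,\varphi(\xi^\zeta),\qquad\Theta(\xi)=\E\,\dd_{\mathcal L}(\rho^{\xi^\zeta}),\qquad e^j(\rho,\zeta)=e(\xi(\rho)^\zeta).
\]
The functions $F$ and $\Theta$ are convolutions, and are smooth on a neighbourhood of $\Sigma$ in its affine hull. We extend them from a smaller neighbourhood to smooth periodic functions on $\R^N$.

Relation $i)$ follows from (\ref{eq:disc}), the uniform convergence of $\Phi^j$ and the uniform continuity of $\Phi$. Relation $iii)$ follows from (\ref{eq:disc}), because $\tau|\phi(t,a)-\phi(t,a')|_1\le2$. By Rademacher's theorem, (\ref{eq:danskin}) holds almost surely at $\xi^\zeta$. This gives $ii)$ with
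\[
r_j(t)=\max_{e\in\mathcal E,\ a\in A}\big|(1-\tfrac1j)\mathcal T_j\mathfrak h^j(e,t,a)-\mathfrak h(e,t,a)\big| .
\]
The operators $\mathcal T_j$ have norm at most one on $L^1(I;C(\mathcal E\times A))$. They converge to the identity on continuous functions, hence on the whole space. As $\mathfrak h^j\to\mathfrak h$ uniformly, $r_j\to0$ in $L^1$.
\end{proof}

\section{Perturbed Problems}\label{sec:pert}

We now consider a completely observed game whose dynamics do not depend on the state. Let $\phi:I\times A\to\R^N$ be piecewise constant in $t$ and continuous in $a$, and let $G$ be smooth and periodic on $\R^N$. Put
\[
\mathsf V(t,z)=\inf_\alpha\sup_w\ G\Big(z+\int_t^T\phi(s,\alpha[w](s),w(s))\,ds\Big).
\]

\begin{lem}\label{lem:game}
For every $\varepsilon>0$ there is $\Psi_0\in C^1(\R^N)$, with $|\Psi_0-\mathsf V(0,\cdot)|\le\varepsilon$, that has the following property. For every $z\in\R^N$ there are a filtered probability space and an adapted play $\rho$ such that $Y=z+\int\phi\,d\rho$ satisfies
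\[
i)\quad\E|G(Y)-\mathsf V(0,z)|\le\varepsilon,\qquad\qquad ii)\quad|\E\nabla G(Y)-\nabla\Psi_0(z)|\le\varepsilon,
\]
\[
iii)\quad\E\int\Gamma\big(\E[\nabla G(Y)|\G_t]\cdot\phi(t,\cdot),\,a\big)\,d\rho\le\varepsilon .
\]
\end{lem}
\begin{proof}
\textbf{Step 1:} We smooth the operator $\val$. Fix probability measures $\nu_U$ and $\nu_W$ with full support. For $\delta>0$ and $c\in C(A)$ put
\[
c_\delta(w)=-\delta\log\int e^{-c(u,w)/\delta}\nu_U(du),\qquad\val_\delta c=\delta\log\int e^{c_\delta(w)/\delta}\nu_W(dw).
\]
The derivative of $\val_\delta$ at $c$ is the probability measure
\[
\sigma_\delta(c)=\exp\Big(\frac{2c_\delta(w)-c(u,w)-\val_\delta c}{\delta}\Big)\,\nu_U(du)\,\nu_W(dw).
\]
Let $L_G=\max|\nabla G|$, and let $c$ range over the compact set $\mathcal K=\{q\cdot\phi(t,\cdot):|q|\le L_G,\ t\in I\}$. These functions are equicontinuous, and balls of a given radius have measure bounded from below. Hence $c_\delta\to\min_uc$ and $\val_\delta c\to\val c$ uniformly as $\delta\to0$. The density of $\sigma_\delta(c)$ is then $\exp((o(1)-\Gamma(c,a))/\delta)$, and so
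\begin{equation}\label{eq:omega}
\omega(\delta):=\sup_{c\in\mathcal K}\Big\{|\val_\delta c-\val c|+\int\Gamma(c,a)\,\sigma_\delta(c)(da)\Big\}\longrightarrow0 .
\end{equation}

\textbf{Step 2:} The function $h(t,q)=\val_\delta(q\cdot\phi(t,\cdot))$ is smooth in $q$, and its derivatives of every positive order are bounded. The semilinear heat equation
\[
\partial_t\Psi+\tfrac{\delta^2}{2}\Delta\Psi+h(t,\nabla\Psi)=0,\qquad\Psi(T,\cdot)=G,
\]
therefore has a continuous solution, periodic in space, which is smooth on the closure of each interval where $\phi$ is constant in $t$ \cite[Chapter V]{LSU}. Set $\Psi_0=\Psi(0,\cdot)$. Let $\mathsf B$ be a Brownian motion with filtration $(\G_t)$, and solve
\[
dX_t=\nabla_qh(t,\nabla\Psi(t,X_t))\,dt+\delta\,d\mathsf B_t,\qquad X_0=z .
\]
Put $Q_t=\nabla\Psi(t,X_t)$ and $\rho_t=\sigma_\delta(Q_t\cdot\phi(t,\cdot))$. The drift of $X$ equals $\int\phi\,d\rho_t$, so $X_T=Y+\delta\mathsf B_T$.

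Differentiating the equation in space and using It\^o's formula, we see that $Q$ is a martingale:
\begin{equation}\label{eq:Q}
Q_t=\E[\nabla G(X_T)|\G_t].
\end{equation}
The same argument from an arbitrary initial time and point gives $|\nabla\Psi|\le L_G$. By It\^o's formula again,
\[
G(X_T)-\Psi_0(z)=\int_I\Big(\int Q_t\cdot\phi\,d\rho_t-h(t,Q_t)\Big)dt+\delta\int_IQ_t\cdot d\mathsf B_t .
\]
From (\ref{eq:Gamma}) and (\ref{eq:omega}) we deduce
\[
\E|G(X_T)-\Psi_0(z)|\le T\omega(\delta)+\delta L_G\sqrt T,\qquad\E\int\Gamma(Q_t\cdot\phi(t,\cdot),a)\,d\rho\le T\omega(\delta).
\]
Replacing $X_T$ by $Y$ here and in (\ref{eq:Q}) causes errors $O(\delta)$, since $G$ and $\nabla G$ are Lipschitz. The lemma follows, for small $\delta$, once we show that $\Psi_0\to\mathsf V(0,\cdot)$ uniformly.

\textbf{Step 3:} We double the variables, as in \cite{CL}. The function $\mathsf V(t,\cdot)$ is periodic and $L_G$-Lipschitz. Concatenation and restriction of strategies give the dynamic programming identity \cite{ES}
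\[
\mathsf V(t,z)=\inf_\alpha\sup_w\ \mathsf V\Big(t+s,\,z+\int_t^{t+s}\phi(r,\alpha[w](r),w(r))\,dr\Big).
\]
Suppose that $\phi=\phi(a)$ on $(t,t+s)$. The game on this interval with the linear payoff $q\cdot\int\phi$ has value $s\val(q\cdot\phi)$: use a constant $w$ for one inequality, and a Borel selection of minimizing $u$ for the other. Define
\[
\mathcal M(t)=\max_{z,y}\Big\{\mathsf V(t,z)-\Psi(t,y)-\frac{|z-y|^2}{2\delta}\Big\},
\]
and let $(z,y)$ be a maximizer. Then $q:=(z-y)/\delta=\nabla\Psi(t,y)$ and $\Delta\Psi(t,y)\ge-N/\delta$. We insert the bound $\mathsf V(t+s,z')\le\mathcal M(t+s)+\Psi(t+s,y)+|z'-y|^2/(2\delta)$ in the dynamic programming identity, and obtain
\[
\mathsf V(t,z)\le\mathcal M(t+s)+\Psi(t+s,y)+\frac{|z-y|^2}{2\delta}+s\val(q\cdot\phi)+O(s^2).
\]
The equation for $\Psi$ gives
\[
\Psi(t+s,y)\le\Psi(t,y)+s\big(N\delta/2-\val_\delta(q\cdot\phi)\big)+O(s^2).
\]
For fixed $\delta$ the terms $O(s^2)$ are uniform. Hence
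\[
\mathcal M(t)\le\mathcal M(t+s)+s\big(N\delta/2+\omega(\delta)\big)+O(s^2).
\]
We sum over finer and finer partitions and use $\mathcal M(T)\le L_G^2\delta/2$. This yields
\[
\mathsf V(0,\cdot)-\Psi_0\le L_G^2\delta/2+T\big(N\delta/2+\omega(\delta)\big).
\]
The same computation with $\Psi(t,y)-\mathsf V(t,z)$ in the definition of $\mathcal M$, where now $q=(y-z)/\delta$ and $\Delta\Psi\le N/\delta$, gives the same bound for $\Psi_0-\mathsf V(0,\cdot)$.
\end{proof}

\section{Main Theorems}\label{sec:main}

\begin{thm}\label{thm:main}
Assume $H1)$--$H3)$. Let $\mathcal L$ be the set of limit plays of an optimal strategy, or of a minimizing sequence, for $(OP)$. Then there exist a probability space, a filtration $(\G_t)$ and a random triple $e=(x,p,\mu)$, with play $\rho=\play(e)$, such that:
\begin{itemize}
\item[$i)$] $e$ is almost surely an extremal;
\item[$ii)$] $\rho$ is adapted to $(\G_t)$.
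\end{itemize}
Define
\[
H(t,u,w)=\E\big[\mathfrak h(e,t,u,w)\,\big|\,\G_t\big].
\]
Then, almost surely:
\begin{itemize}
\item[$iii)$] for a.e. $t$ and $\rho_t$-a.e. $(u,w)$,
\[
H(t,u,w)=\min_{u'\in U}H(t,u',w)=\max_{w'\in W}\min_{u'\in U}H(t,u',w');
\]
\item[$iv)$] $\rho\in\mathcal L$ and $g(x(T))=\Phi(\rho)=m$.
\end{itemize}
\end{thm}
\begin{proof}
\textbf{Step 1:} Fix $j$ so large that $\varepsilon_j\le1$, and take $\phi,F,\Theta$ from Lemma \ref{lem:smooth}. We treat the weight $\lambda$ of the penalty as one more state variable, with velocity zero. Let $\iota$ be a smooth periodic function with $\iota(\lambda)=\lambda$ near $[0,1]$. Apply Lemma \ref{lem:game} with $\varepsilon=\varepsilon_j$, with dynamics $(\phi,0)$, and with payoff
\[
G(\xi,\lambda)=F(\xi)+\iota(\lambda)\Theta(\xi).
\]
By Lemma \ref{lem:pen} and Lemma \ref{lem:smooth} $i)$, for every $\lambda\in[0,1]$,
\[
|\mathsf V(0,(0,\lambda))-m|\le\varepsilon_j,\qquad|\Psi_0(0,\lambda)-m|\le2\varepsilon_j .
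\]
The mean value theorem provides $\lambda_j\in(0,\sqrt{\varepsilon_j})$ with $|\partial_\lambda\Psi_0(0,\lambda_j)|\le4\sqrt{\varepsilon_j}$.

Let $(\G^j_t)$ and $\rho^j$ be given by Lemma \ref{lem:game} for $z=(0,\lambda_j)$. Then $Y=(\xi(\rho^j),\lambda_j)$ and $\partial_\lambda G(Y)=\Theta(\xi(\rho^j))$. Conclusions $ii)$ and $i)$ of that lemma give, respectively,
\begin{equation}\label{eq:loc}
\E\,\dd_{\mathcal L}(\rho^j)\le4\sqrt{\varepsilon_j}+2\varepsilon_j\to0,\qquad\E|\Phi(\rho^j)-m|\to0 .
\end{equation}

\textbf{Step 2:} We recover the hidden response. Enlarge the probability space by an independent copy of $\zeta$, leaving the filtration unchanged, and put $e^j=e^j(\rho^j,\zeta)$. Taking conditional expectations in Lemma \ref{lem:smooth} $ii)$ and $iii)$, we find
\[
\big\|\E[\nabla_\xi G(Y)|\G^j_t]\cdot\phi(t,\cdot)-\E[\mathfrak h(e^j,t,\cdot)|\G^j_t]\big\|_\circ\le r_j(t)+\lambda_j .
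\]
By (\ref{eq:Gamma}) and Lemma \ref{lem:game} $iii)$,
\begin{equation}\label{eq:defect}
\E\int\Gamma\big(\E[\mathfrak h(e^j,t,\cdot)|\G^j_t],a\big)\,d\rho^j\le\varepsilon_j+4\int_I(r_j(t)+\lambda_j)\,dt\to0 .
\end{equation}

\textbf{Step 3:} Apply Lemma \ref{lem:filt} with $\mathcal X=\mathcal E$, and let $((\G_t),\rho,e)$ be the limit. Every point in the support of the law of $e$ is a limit of points of the sets $\mathcal E^j$, with $j\to\infty$. Lemma \ref{lem:closure} gives $i)$ and $g(x(T))=\Phi(\play(e))$. Since $\dd(\play(e^j),\rho^j)\le\varepsilon_j$, we have $\rho=\play(e)$ almost surely; after completing the filtration, $ii)$ holds. The functions $\dd_{\mathcal L}$ and $\Phi$ are continuous, so (\ref{eq:loc}) gives $iv)$. Finally, Lemma \ref{lem:filt} with $c=\mathfrak h$ and $\Xi=\Gamma$ turns (\ref{eq:defect}) into
\[
\E\int\Gamma(H(t,\cdot),a)\,d\rho=0 .
\]
As $\Gamma\ge0$, this is $iii)$.
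\end{proof}

We call \emph{random extremal} any system $((\G_t),e)$ that satisfies $i)$--$iii)$. These three conditions involve neither a strategy nor the value. In the linear convex case they certify optimality. The dual formula below extends Krasovskii's stochastic program maximin \cite{KK} to hidden controls and hidden initial states.

\begin{thm}\label{thm:convex}
Let $f=C(t)x+f_0(t,a,v)$, where $C$ and $f_0$ are bounded and measurable in $t$, and $f_0$ is continuous in $(a,v)$. Let $g:\R^n\to\R$ be convex, with conjugate $g^*$. Then a strategy $\alpha$ is optimal if and only if some random extremal satisfies $g(x(T))=J(\alpha)$ almost surely. Moreover, if $\dot Z=-ZC$ and $Z(T)$ is the identity, then
\begin{equation}\label{eq:dual}
m=\max\ \E\Big[\max_{b\in B}lZ(0)b-g^*(l)+\int_I\val c_t\,dt\Big],
\end{equation}
where
\[
c_t(a)=\E\big[\max_vlZ(t)f_0(t,a,v)\,\big|\,\G_t\big],
\]
and the maximum is taken over all filtered probability spaces and all bounded random row vectors $l$.
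\end{thm}
\begin{proof}
\textbf{Step 1:} Denote the expectation in (\ref{eq:dual}) by $\mathcal D$. We show that $\mathcal D\le J(\alpha)$ for every strategy $\alpha$. Fix $\varepsilon>0$. Approximate the integrand that defines $c_t$ by one that is constant in $t$ on dyadic intervals, use (\ref{eq:dyadic}), and approximate the resulting random elements of $C(A)$ by finitely valued ones. We obtain a process $\tilde c$ with $\E\int\|c_t-\tilde c_t\|_\infty dt\le\varepsilon$, which on each interval $[t_k,t_{k+1})$ of a partition is constant, finitely valued and $\G_{t_k}$-measurable.

Let $w_t$ be a maximizer of $\min_u\tilde c_t(u,\cdot)$, chosen as a function of $\tilde c_t$. The process $w$ has finitely many paths. Since $\alpha$ is causal, $u=\alpha[w]$ has a measurable and adapted version. At each sample point the second player can choose $b$ and $v$ so as to maximize $l\cdot x(T)$. As $g(x)\ge l\cdot x-g^*(l)$, it follows that
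\[
J(\alpha)\ge\max_{b\in B}lZ(0)b-g^*(l)+\int_I\max_vlZ(t)f_0(t,u_t,w_t,v)\,dt .
\]
The last integral has expectation $\E\int c_t(u_t,w_t)\,dt\ge\E\int\val c_t\,dt-2\varepsilon$. Hence $\mathcal D\le J(\alpha)$, and so $\mathcal D\le m$.

\textbf{Step 2:} Take a random extremal and put $l=p(T)$. Then $p(t)=lZ(t)$, and $l$ is a subgradient of $g$ at $x(T)$. By $E1)$ and $E3)$,
\[
g(x(T))=lZ(0)x(0)-g^*(l)+\int\max_vlZ(t)f_0(t,a,v)\,d\rho .
\]
Since $\rho$ is adapted, the last integral has expectation $\E\int c_t(a)\,d\rho$. The difference $H(t,a)-c_t(a)$ does not depend on $a$, so by $iii)$ this expectation equals $\E\int\val c_t\,dt$. Thus
\[
\E\,g(x(T))\le\mathcal D\le m .
\]
If $g(x(T))=J(\alpha)$ almost surely, $\alpha$ is therefore optimal. Conversely, Theorem \ref{thm:main} gives a random extremal with $g(x(T))=m$. This proves the other implication and (\ref{eq:dual}).
\end{proof}

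\noindent\textbf{Comments:}
\begin{enumerate}
\item Suppose that $W$ is a single point and that $\bar\sigma$ is an ordinary or relaxed minimizer of $\Phi$. Ordinary controls converging to $\bar\sigma$ give $\mathcal L=\{\bar\sigma\}$. Taking expectations in $iii)$, we see that $\bar\sigma_t$ is carried by the minimizers of $u\mapsto\E\,\mathfrak h(e,t,u)$. This is the pointwise condition of \cite{W72,P} for the minimax problem, with a measure on extremals in place of a measure on responses.

\item Suppose that $V$ and $B$ are single points and that $\partial_xf$ is continuous in $(x,a)$. Then $x$ is adapted and $H=q_t\cdot f(t,x(t),u,w)$, where $q_t=\E[p(t)|\G_t]$. The process $q_t+\int_{[0,t]\times A}q_s\,\partial_xf\,d\rho$ is a martingale. So the adjoint equation of \cite{I,Be} holds up to a martingale, with no assumption on the synthesis.

\item The filtration may be larger than the filtration $(\mathcal F_t)$ generated by the play. The first equality in $iii)$ also holds for $H^{\mathcal F}=\E[H|\mathcal F_t]$, which uses only what the first player knows. Indeed,
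\[
\E\int H^{\mathcal F}d\rho=\E\int\min_{u'}H(t,u',w)\,d\rho\le\E\int\min_{u'}H^{\mathcal F}(t,u',w)\,d\rho .
\]

\item Suppose that $\nabla g$ is continuous and that $\partial_xf$ is continuous in $(x,a,v)$. Then $p(t)$ is the gradient at $x(t)$ of the payoff obtained by continuing with $\mu$. By $iv)$, $x(t)$ maximizes this payoff over the set of states compatible with the play up to time $t$. So $p(t)$ is normal to that set, and $H$ is an average over its normals. When the conditional law of $(x(t),p(t))$ is a point mass, the first player acts as if the state were known, as in certainty equivalence.

\item A strategy that minimizes the worst value of $h_0(x(T))$, under the constraint $\hat h(x(T))\le0$ for all adverse choices, is optimal for $g=\max\{h_0-m_0,\hat h\}$, where $m_0$ is the constrained minimum. Lipschitz inequality constraints are thus covered. We do not treat the endpoint equality constraints of \cite{W72,P}, nor pointwise bounds on the measurement error, which make the range of $w$ depend on the state.
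\end{enumerate}

\section{An Example}\label{sec:ex}

We start from a stochastic problem. Let $\mathbb T^d=(\R/2\pi\mathbb Z)^d$, and let $K$ be a compact convex subset of a Euclidean space. For $i=1,\dots,r$, let $\beta_i$ and $\ell_i$ be Lipschitz functions on $[0,1]\times\mathbb T^d\times K$, with values in $\R^d$ and $\R$. A controller who does not know the index $i$ observes
\begin{equation}\label{eq:sde}
dX_t=\beta_i(t,X_t,\kappa_t)\,dt+d\mathsf B_t,\qquad X_0=0\in\mathbb T^d .
\end{equation}
A \emph{policy} $\kappa$ is a $K$-valued Borel function of $(t,X_{\cdot\wedge t})$. By Girsanov's theorem, (\ref{eq:sde}) has a weak solution that is unique in law; we write $\E^\kappa_i$ for its expectation. The minimax value of this adaptive control problem is
\[
R=\inf_\kappa\ \max_i\ \E_i^\kappa\int_0^1\ell_i(t,X_t,\kappa_t)\,dt .
\]

We now build a deterministic problem on the interval $[-1,1]$. Let $\gamma(w)$ be the vector of the functions $\cos(n\cdot w)$ and $\sin(n\cdot w)$, where $n\in\mathbb Z^d$ and $0<|n|_1\le2$. Put $\mathcal A_i=\frac12\Delta+\beta_i(t,w,\kappa)\cdot\nabla$ and, for $t\ge0$,
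\[
S(t,w)=(1-t)\gamma(w),\qquad D_i(t,w,\kappa)=(\partial_t+\mathcal A_i)S(t,w).
\]
For $t<0$ put $S=\gamma(0)$, $D_i=0$ and $\ell_i=0$. For $\varepsilon\ge0$, consider
\[
(E_\varepsilon)\ \left\{\begin{array}{l}
\text{Minimize the worst value of }\ g=\sum_i\theta_iz_i(1),\ \text{ where}\\[2pt]
\dot y_i=u_i,\qquad\dot\theta=0,\\[2pt]
\dot z_i=\varepsilon\ell_i(t,w,\kappa)-u_i\cdot S(t,w)-y_i\cdot D_i(t,w,\kappa),\\[2pt]
y_i(-1)=0,\qquad z_i(-1)=0\qquad(i=1,\dots,r).
\end{array}\right.
\]
The first player controls $(u_1,\dots,u_r,\kappa)$, with $|u_i|\le1$ and $\kappa\in K$, and observes $w\in\mathbb T^d$. The hidden initial state $\theta$ is one of the coordinate vectors of $\R^r$. There is no control $v$. We denote the value by $m(\varepsilon)$.

One may read $y_i$ as a portfolio that is traded at bounded speed at the prices $S$. The idea that trading against an adversary singles out martingale laws comes from pathwise finance \cite{DS,Vo}. That a few test functions suffice to identify Brownian motion was observed in \cite{We}. Kohn and Serfaty \cite{KS} obtain second order equations as scaling limits of deterministic games in discrete time. Here time is continuous, the control sets are fixed, and only the weight $\varepsilon$ varies.

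\begin{thm}\label{thm:example}
$i)$ We have $m(0)=0$. Take any random extremal of $(E_0)$ with $\E g=0$, for instance one given by Theorem \ref{thm:main}, and any $i$ with $\Prob(\theta_i=1)>0$. Conditionally on $\theta_i=1$, the observed part of the play on $[0,1)$ is an ordinary control $w_t$, and
\[
w_t=\int_{[0,t]\times A}\beta_i\,d\rho+\mathsf B_t\pmod{2\pi},
\]
where $\mathsf B$ is a standard $d$-dimensional $(\G_t)$-Brownian motion.

$ii)$ We have $m(\varepsilon)\ge\varepsilon R$ for all $\varepsilon\ge0$, and
\[
\lim_{\varepsilon\downarrow0}\frac{m(\varepsilon)}{\varepsilon}=R .
\]
\end{thm}
\begin{proof}
For a play $\rho$ put $P_i(t)=-\int_{[t,1]\times A}D_i\,d\rho$. Integration by parts gives
\begin{equation}\label{eq:parts}
z_i(1)=\int\big[u_i\cdot(P_i(t)-S(t,w))+\varepsilon\ell_i\big]\,d\rho .
\end{equation}

\textbf{Step 1:} We prove the lower bound. Fix a strategy $\alpha$ and $\tau\in(0,1)$. For a continuous path $X$, let $w^\tau_t$ be the point of a finite $\tau$-net of $\mathbb T^d$ nearest to $X_{\tau\lfloor t/\tau\rfloor}$, and let $w^\tau_t=0$ for $t<0$. Only finitely many controls $w^\tau$ occur. Hence $(u,\kappa)=\alpha[w^\tau]$ can be taken to be a Borel function of $(t,X_{\cdot\wedge t})$, and $\kappa$ is a policy.

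Let $X$ solve (\ref{eq:sde}) for this policy and the index $i$. Replacing $w^\tau$ by $X$ in the right side of (\ref{eq:parts}), while keeping $(u,\kappa)$, changes its expectation by at most $C\sqrt\tau$, where $C$ does not depend on the policy. After the replacement, It\^o's formula and $S(1,\cdot)=0$ show that the conditional expectation of $P_i(t)$ given the past is $S(t,X_t)$; for $t<0$ it is $\gamma(0)$. So the term containing $u_i$ has mean zero, and
\[
J(\alpha)\ge\max_i\E^\kappa_iz_i(1)\ge\varepsilon R-C\sqrt\tau .
\]
Thus $m(\varepsilon)\ge\varepsilon R$. The choice $u=0$ then gives $m(0)=0$.

\textbf{Step 2:} Take a random extremal of $(E_\varepsilon)$. By $E1)$--$E3)$, the costate of $z_i$ is $\theta_i$ and the costate of $y_i$ is $\theta_iP_i$. Therefore $u_i$ enters $H$ only through the term $u_i\cdot q_i(t,w)$, where
\[
q_i(t,w)=\E\big[\theta_i(P_i(t)-S(t,w))\,\big|\,\G_t\big].
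\]
Condition $iii)$ of Theorem \ref{thm:main} gives $u_i\cdot q_i=-|q_i|$ along the play. By (\ref{eq:parts}),
\begin{equation}\label{eq:key}
\E g=\varepsilon\,\E\int\sum_i\theta_i\ell_i\,d\rho-\sum_i\E\int|q_i(t,w)|\,d\rho .
\end{equation}
Under the hypotheses of $i)$, it follows that almost surely
\begin{equation}\label{eq:qzero}
q_i(t,w)=0\qquad\rho\text{-a.e.}
\end{equation}

\textbf{Step 3:} We derive $i)$ using only (\ref{eq:qzero}) and the adaptedness of $\rho$. Work under the probability conditioned on $\theta_i=1$, with expectation $\E_i$. Let $\bar P(t)$ be the right continuous version of $\E_i[P_i(t)|\G_t]$. By Bayes' formula, (\ref{eq:qzero}) says that $\bar P(t)=S(t,w)$ $\rho$-a.e.

The map $\gamma$ is a homeomorphism onto a compact set. So $w_t=\gamma^{-1}(\bar P(t)/(1-t))$ defines a right continuous adapted process on $[0,1)$, and the $W$-marginal of $\rho_t$ is $\delta_{w_t}$ for a.e. $t$. The relation for $t<0$ gives $\E_i\gamma(w_0)=\E_iP_i(0)=\gamma(0)$. Looking at the cosines, we get $w_0=0$.

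The process $\bar P(t)-\int_{[0,t]\times A}D_i\,d\rho$ is a martingale. Integrating $1/(1-t)$ against it, we find that
\begin{equation}\label{eq:mp}
\gamma(w_t)-\int_{[0,t]\times A}\mathcal A_i\gamma\,d\rho\quad\text{is a martingale on }[0,1).
\end{equation}
Fix $s$ and a coordinate $k$, and put $c(w)=1-\cos(w^k-w^k_s)$. Both $c$ and $c^2$ are affine functions of $\gamma(w)$, with bounded $\G_s$-measurable coefficients. They satisfy $|\mathcal A_ic|\le C$ and $|\mathcal A_i(c^2)|\le Cc$. Two applications of (\ref{eq:mp}) give, for $t>s$,
\[
\E_i\,c(w_t)\le C(t-s),\qquad\E_i\,c(w_t)^2\le C^2(t-s)^2 .
\]
Thus the fourth moments of the increments of $w$ are $O((t-s)^2)$. By Kolmogorov's criterion and right continuity, $w$ is continuous.

The lift of $w$ to $\R^d$ is then a continuous semimartingale, because $\gamma(w)$ is one. Write it as $\mathsf A+\mathsf B$, with $\mathsf A$ of finite variation and $\mathsf B$ a local martingale, both starting at zero. We compare (\ref{eq:mp}) with It\^o's formula for $\cos(n\cdot w)$ and $\sin(n\cdot w)$. For $0<|n|_1\le2$ this gives
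\[
n\cdot d\mathsf A_t=n\cdot\Big(\int\beta_i\,d\rho_t\Big)dt,\qquad d\langle n\cdot\mathsf B\rangle_t=|n|^2dt .
\]
By polarization and L\'evy's theorem, $\mathsf B$ is a Brownian motion. This proves $i)$.

\textbf{Step 4:} We prove the upper bound in $ii)$. Fix $\delta>0$ and a policy whose $r$ costs are less than $R+\delta$. Let $(\psi_l)$ be dense in $C([0,1]\times\mathbb T^d)$, and put $\eta_l(t)=\int_0^t\psi_l(s,X_s)\,ds$. The map $(t,X_{\cdot\wedge t})\mapsto(t,\eta_1(t),\eta_2(t),\dots)$ is continuous and injective on the Polish space of stopped paths, so it generates the Borel $\sigma$-field. By martingale convergence, the density of Lipschitz functions and projection onto $K$, the policy is a limit, in $L^1$ of time and Wiener measure, of policies of the form
\[
\hat\kappa(t,\eta(t)),\qquad\eta=(\eta_1,\dots,\eta_l),\qquad\hat\kappa\text{ Lipschitz}.
\]
The Girsanov densities converge in probability, hence in $L^1$, and so the costs converge. We fix one such $\hat\kappa$ whose costs are less than $R+\delta$.

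Add to $(E_\varepsilon)$ the state $\eta$, with $\eta=0$ for $t\le0$ and $\dot\eta_k=\psi_k(t,w)$ for $t>0$, and impose $\kappa=\hat\kappa(t,\eta)$. The new problem is again of the form $(OP)$. It restricts the strategies of the first player, so its value satisfies $\hat m(\varepsilon)\ge m(\varepsilon)\ge\varepsilon R$. Theorem \ref{thm:main} gives a random extremal with $g=\hat m(\varepsilon)$; we mark its components with the superscript $\varepsilon$. The partial derivatives of the dynamics in $(y,z)$ are continuous, so Step 2 applies. By (\ref{eq:key}),
\begin{equation}\label{eq:last}
\frac{m(\varepsilon)}\varepsilon\le\E\int\sum_i\theta^\varepsilon_i\ell_i\,d\rho^\varepsilon,\qquad\sum_i\E\int|q^\varepsilon_i|\,d\rho^\varepsilon\le C\varepsilon .
\end{equation}

Take any sequence $\varepsilon\to0$. Apply Lemma \ref{lem:filt} to the random elements $(\rho^\varepsilon,\theta^\varepsilon)$, with $\Xi(c,a)=|c(a)|$ and with the components of $\theta_i(P_i(t)-S(t,w))$ as functions $c$. This is possible because $\eta$ and $P_i$ depend continuously on the play. By (\ref{eq:last}), the limit satisfies (\ref{eq:qzero}). By Step 3, conditionally on $\theta_i=1$, its observed control is a weak solution of (\ref{eq:sde}) for the policy $\hat\kappa$. Uniqueness in law now gives, along the subsequence,
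\[
\E\int\sum_i\theta^\varepsilon_i\ell_i\,d\rho^\varepsilon\ \longrightarrow\ \sum_i\Prob(\theta_i=1)\,\E^{\hat\kappa}_i\int_0^1\ell_i\,dt\ \le\ R+\delta .
\]
Hence $\limsup_{\varepsilon\downarrow0}m(\varepsilon)/\varepsilon\le R+\delta$, and $\delta$ is arbitrary.
\end{proof}

When $r=d=1$ and $\beta_1=0$, the problem $(E_0)$ is a completely observed differential game whose dynamics are affine in the state. The strategy $u=0$ is optimal. Yet no deterministic extremal with payoff $m(0)$ satisfies the max--min condition. Under every multiplier given by Theorem \ref{thm:main}, the second player's control on $[0,1)$ is a Brownian motion on the circle, and the conditional costate $(1-t)\gamma(w_t)$ has infinite variation on every subinterval.

\end{document}
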